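# Automatic Discovery of MAXQ Hierarchies with Minimal Value Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm, HI-LO (Hierarchy Induction with LOcal tables), that turns one successful trajectory and the structure of the action models into a MAXQ hierarchy in which every table is indexed by the variables of a single primitive action. The hierarchy is consistent with the trajectory, and its tables are exact in every target problem with the same structure. Its largest table is the smallest among all hierarchies with these two properties, whichever state abstractions they use. This strengthens the minimality theorem for HI-MAT, which leaves out funnel abstractions. When the trajectory involves $k$ binary variables and each action involves at most $r$, the largest table shrinks from $2^k$ entries to at most $2^r$. We also show that the classical funnel conditions alone cannot give this result: under them, the optimum can remain exponential and is NP-hard to approximate.

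## 1. Introduction

A task hierarchy helps a reinforcement learning (RL) agent by replacing one large value function with many small ones. In the MAXQ framework (Dietterich, 2000a), the size of these pieces depends on which state variables each of them may ignore. A method that discovers hierarchies should therefore come with a guarantee on the tables that it creates.

Mehta et al. (2008) give such a guarantee for HI-MAT, which induces a hierarchy from dynamic Bayesian network (DBN) action models and a successful trajectory of length $l$. Their Theorem 2 states that the hierarchy is safe. For maximally sparse DBNs, it also states that each variable set in the hierarchy is contained in a variable set of any other safe hierarchy consistent with the trajectory. They conclude that the largest table is minimal and that the number of parameters is within a factor $O(l)$ of the best possible. They point out that this analysis excludes funnel abstractions, which exploit subtasks that lead from many states into few. The exclusion is costly. The root of a HI-MAT hierarchy keeps every variable relevant to the trajectory, so its table is as large as a flat value function on those variables.

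In this paper, we remove that restriction. Our algorithm, HI-LO, arranges conjunctive subgoals so that whenever a composite child returns, all that remains for its parent is one small subtask. The parent's table then needs only the variables of that subtask.

We show that (1) the induced hierarchy is consistent and safe, and its variable sets are minimal among all consistent safe hierarchies, with no restriction on their abstractions; (2) its independent parameters are within a constant factor of optimal when actions have boundedly many outcomes, and a variant stores at most three times the optimal number of entries plus $3l$; and (3) under the classical funnel conditions alone, the optimal table size is governed by a pathwidth parameter. We also bound the value that the hierarchy attains after transfer.

## 2. Background and Related Work

A MAXQ hierarchy is a rooted directed acyclic graph of tasks. Its leaves are primitive actions, which are admissible everywhere. A composite task $T$ has variables $X_T$, admissible states $S_T$, a goal $G_T$, and children. The root is composite, and its goal is the goal $G$ of the problem. Execution is by call and return (Dietterich, 2000b): a task calls admissible children until its own goal holds, and it is never interrupted by an ancestor. A hierarchical policy $\pi$ gives each composite task a stationary, possibly randomized, rule for choosing a child. It is *abstract* if the rule for each $T$ depends only on $X_T$.

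Let $V^\pi(T,s)$ be the expected undiscounted reward of a call to $T$ in state $s$. A call that never returns has reward $-\infty$, and we put $V^\pi(T,s)=0$ if $T$ is composite and $s\in G_T$. The value of calling the child $T'$ first is

$$Q^\pi(T,s,T')=V^\pi(T',s)+C^\pi(T,s,T'), \tag{1}$$

where the *completion* $C^\pi$ is the reward collected between the returns of $T'$ and $T$. MAXQ stores one reward table per leaf and one completion table per edge. We call the set of variables indexing a table its *scope*.

Dietterich (2000b) lists five conditions that allow smaller tables. Two discard variables that are irrelevant to a subtask or a leaf. Two are *funnel conditions*: a completion table may ignore variables that do not affect the child's result distribution, and it vanishes when the child's goal implies the parent's. The fifth, *shielding*, discards states in which a task cannot be reached. Our tables combine the last two kinds of reasoning. A variable can be dropped if the child funnels the agent into states where every subtask that reads the variable is shielded.

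HEXQ (Hengst, 2002) and VISA (Jonsson & Barto, 2006) derive subtasks from the way variables change or influence one another. HI-MAT (Mehta et al., 2008; 2011) also uses a trajectory, and is the closest work to ours. Ghazanfari et al. (2018) mine hierarchies from many trajectories and allow funnel-like subtasks. Their compactness result concerns frequent subgoal sequences and gives no lower bound on competing tables. Marthi et al. (2006) study compact decompositions for a given hierarchy, and discuss the known fact that a subtask with a unique exit state can be optimized in isolation. We use this fact in Section 5.2.

Our construction also borrows from planning. Resuming a stored plan at an intermediate point goes back to triangle tables (Fikes et al., 1972). Fixing variables in order while restoring the earlier ones is the principle of macro tables (Korf, 1985). Linking local controllers end to end appears in skill chaining (Konidaris & Barto, 2009). What we add is a task graph that realizes these ideas with exact completion tables of minimal scope, together with the lower bounds.

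## 3. Discovering Hierarchies with Local Tables

We consider factored stochastic shortest-path problems. The goal $G$ may be any predicate, including a disjunctive one. We are given DBN action models and a trajectory $\Omega=\langle s_1,a_1,\dots,a_l,s_{l+1}\rangle$ that ends in $G$.

As an illustration, take the Taxi domain with $n$ passengers, no capacity limit, and separate Pickup and Putdown actions for each passenger. The taxi has 25 locations, and each passenger has 5 locations and 4 destinations. The trajectory delivers the passengers one at a time. A table over all the variables has $25\cdot20^n$ entries. The largest table of HI-LO has 500.

### 3.1. Definitions and Notation

Every variable $x$ has a finite domain $D_x$ with at least two values. A table with scope $Z$ has $\|Z\|=\prod_{x\in Z}|D_x|$ entries.

For an action $a$, let $R_a$ be its relevant variables, meaning those that it checks or changes. Let $W_a\subseteq R_a$ be the nonempty set of variables that it can change. For a set $B$ of actions, $R_B$ and $W_B$ are the corresponding unions, and likewise for $\Omega$. We write

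$$k=|R_\Omega|,\qquad \Delta=\max_a\|R_a\|,\qquad L=\sum_a\|R_a\|,\qquad \omega=\max_a\|W_a\|,$$

where $a$ ranges over the distinct actions of $\Omega$.

We identify a partial assignment $g$ with the conjunction of its literals. Its restriction to $Z$ is $g[Z]$, and $g\oplus e$ is the result of overwriting or extending $g$ with $e$. The same notation applies to states.

A *step* is a pair $(B,e)$, where $B$ is a nonempty set of actions and $e$ is an assignment to $W_B$. The *basic graph* of $\Omega$ is the path $0\to1\to\dots\to l$. Node $t$ carries the assignment $g_t=s_{t+1}[W_{a_1}\cup\dots\cup W_{a_t}]$, with $g_0$ empty. The arc into $t$ carries the step $(\{a_t\},s_{t+1}[W_{a_t}])$.

A *subgoal graph* $\Gamma$ is any acyclic extension of the basic graph, with $0$ as its only source and $l$ as its only sink, in which every arc $u\to v$ with step $(B,e)$ satisfies $g_v=g_u\oplus e$. Parallel arcs are allowed. The graph is *narrow* if, for every step, $R_B\subseteq R_a$ for some action $a$ of $\Omega$. The basic graph is a narrow subgoal graph. Further arcs give the learner alternatives to the demonstrated plan.

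### 3.2. The HI-LO Algorithm

Let $\mathrm{Task}(g;\dots)$ denote the task with goal $g$ and the listed children that is admissible wherever $g$ is false. Its variables are those of its goal and its children, where a leaf $a$ has variables $R_a$. Identical tasks are merged. The *local task* of a step $(B,e)$ is $\mathrm{Task}(e;B)$.

Algorithm 1 creates a task $T_v$ for every node $v\ne0$. This task selects an arc $u\to v$. It may then reach $g_u$ before moving on to $g_v$, or it may establish $g_v$ directly.

**Algorithm 1** HI-LO
Input: subgoal graph $\Gamma$, goal $G$.

1. For each node $v\neq0$, in topological order:
   - For each arc $\alpha=(u\to v)$, with step $(B,e)$:
     - Put $B_1=B$. Append as $B_2,\dots,B_c$ the action sets along some path from $0$ to $u$, skipping any that adds no new changeable variable.
     - $F_\alpha\leftarrow\mathrm{Repair}(g_v;B_1,\dots,B_c)$.
     - $N_\alpha\leftarrow\mathrm{Task}(g_v;T_u,F_\alpha)$ if $u\ne0$, and $N_\alpha\leftarrow F_\alpha$ otherwise.
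   - $T_v\leftarrow\mathrm{Task}(g_v;\text{ all }N_\alpha\text{ with }\alpha\text{ entering }v)$.
2. Return a root with goal $G$, single child $T_l$, and admissible set $S_{\rm root}=\{s\notin G: s\oplus g_l\in G\}$.

The sets $W_{B_1},\dots,W_{B_c}$ cover exactly the variables of $g_v$, and $c\le k$. The algorithm creates $O(k^2)$ composite tasks per arc and runs in polynomial time.

#### 3.2.1. Repair Tasks

The task $F_\alpha$ must be executable from any state, yet it must reduce to the local task of $\alpha$ once $g_u$ holds. Algorithm 2 achieves this with conjunctive goals alone. We abbreviate $R_j=R_{B_j}$, $W_j=W_{B_j}$ and $W_{\le j}=W_1\cup\dots\cup W_j$, and define $W_{<j}$ and $R_{\le j}$ in the same way.

**Algorithm 2** Repair
Input: assignment $g$ to $W_{\le c}$, action sets $B_1,\dots,B_c$.

1. $U_j\leftarrow\mathrm{Task}(g[W_j];B_j)$ for $j=1,\dots,c$, and $P_1\leftarrow U_1$.
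2. For $j=2,\dots,c$:
   - $J_{j,0}\leftarrow U_j$.
   - $J_{j,i}\leftarrow\mathrm{Task}(g[W_j\cup W_{\le i}];\,J_{j,i-1},P_i)$ for $i=1,\dots,j-1$.
   - $Y_j\leftarrow\mathrm{Task}(g[W_j\setminus W_{<j}];\,J_{j,j-1})$.
   - $P_j\leftarrow\mathrm{Task}(g[W_{\le j}];\,P_{j-1},Y_j)$.
3. Return $P_c$.

The chain $J_{j,i},\dots,J_{j,0}$ reaches the other local tasks only through $P_1,\dots,P_i$. Once $W_{\le i}$ has the desired values, all these side branches are closed and only $U_j$ remains. The task $Y_j$ closes the whole chain unless a variable new to $W_j$ needs attention. In $F_\alpha$, the task $U_1$ is the local task of $\alpha$, which we also denote by $U_\alpha$.

#### 3.2.2. State Abstraction

A leaf $a$ has scope $R_a$. The edges have the following scopes.

| Edge | Scope |
|---|---|
| local task of $(B,e)$ to an action in $B$ | $R_B$ |
| $J_{j,i}$ to $P_i$, and $P_j$ to $P_{j-1}$ | $R_j$ |
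| $J_{j,i}$ to $J_{j,i-1}$ | $R_i$ |
| $N_\alpha$ to $T_u$, where $\alpha$ has step $(B,e)$ | $R_B$ |
| every other edge | $\emptyset$ |

A task near the root has many variables, but none of its tables needs to be indexed by all of them.

#### 3.2.3. Action Generalization

One useful subgoal graph adds *shortcuts*, in the spirit of action generalization in HI-MAT. Let $R$ and $W$ be the relevant and changeable variables of a segment $a_p,\dots,a_q$. Whenever $R\subseteq R_a$ for some action $a$ of $\Omega$, add an arc from $p-1$ to $q$ with

$$B=\{b:R_b\subseteq R,\ W_b\subseteq W\},\qquad e=s_{q+1}[W].$$

The resulting graph is narrow and has $O(l^2)$ arcs. In Taxi, each delivery becomes a local task with all four navigation actions available.

## 4. Theoretical Analysis

A hierarchy is meant to be transferred, so we evaluate it on all problems that share the structure of the source.

**Definition 1** *A target is an MDP with the given variables, actions and goal in which each action $a$ changes only $W_a$, and in which the joint distribution of the new values and the expected reward $r_a(s)<0$ depend only on $s[R_a]$. A target is positive if every action, in every state, gives positive probability to every assignment to $W_a$.*

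We use the notion of consistency of Mehta et al. (2008). A segment of a trajectory is consistent with a leaf $a$ if it is one execution of $a$. It is consistent with a composite task $T$ if its last state is in $G_T$, its other states are in $S_T\setminus G_T$, and it is a concatenation of segments consistent with children of $T$. A hierarchy is consistent with $\Omega$ if $\Omega$ is consistent with its root.

We assume that $\Omega$ is *loop-free*: its states are distinct and only the last is in $G$. This is weaker than the non-redundancy assumed for HI-MAT, and it can always be arranged by cutting out cycles and truncating.

**Definition 2** *A hierarchy is regular if every composite task $T$ satisfies the following conditions. Its goal is a nonempty conjunction, and it is admissible exactly where that goal is false. The set $X_T$ contains the variables of the goal and of the children. In every positive target, $T$ has finite value in all states under the policy that always chooses uniformly among admissible children.*

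Regularity excludes hierarchies that can be executed only along the given trajectory. Below, $W(T)$ denotes the set of variables that the actions under $T$ can change.

**Lemma 1** *Let $T$ be a non-root composite task built by HI-LO. In every admissible state, $T$ has an admissible child. There is an assignment $e_T$ to $W(T)$ such that, in every target and under every policy, a call to $T$ in $s$ can return only in $s\oplus e_T$. If $T$ is not local, it calls its children at most twice in total.*

**Proof:** For every task other than $Y_j$, the goal assigns exactly the variables $W(T)$, so we take $e_T$ to be the goal. If $Y_j$ is admissible, then so is its child $J_{j,j-1}$, whose goal implies that of $Y_j$. Hence $Y_j$ makes one call and $e_{Y_j}=g[W_{\le j}]$.

The goal of $J_{j,i}$ for $i\ge1$, and of $P_j$ for $j\ge2$, is the conjunction of the goals of its two children. So one child is admissible whenever the parent is. A completed call only overwrites variables with their values in $g$, so neither child is called twice.

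Every child of $T_v$ has the same goal as $T_v$. For $u\ne0$, the child $F_\alpha$ has the same goal as $N_\alpha$, and the other child $T_u$ cannot be called twice in a row. Finally, the children of a local task are always admissible. □

**Theorem 1** *For every subgoal graph, HI-LO produces a hierarchy consistent with $\Omega$. If $G$ is a conjunction over variables in $W_\Omega$, the hierarchy is regular.*

**Proof:** We show by induction on $t$ that the first $t$ transitions are consistent with $T_t$. The states $s_1,\dots,s_t$ differ from $s_{t+1}$ but agree with it outside the variables of $g_t$. So $g_t$ is false in all of them and true in $s_{t+1}$.

Let $\alpha$ be the basic arc into $t$. In $F_\alpha$, the goal of each $P_j$ is the restriction of $s_{t+1}$ to a superset of $W_{a_t}$. It is therefore false in $s_t$ and true in $s_{t+1}$. Thus the $t$-th transition is consistent with $F_\alpha$ through the path $P_c,\dots,P_1,a_t$. If $t>1$, the earlier transitions are consistent with $T_{t-1}$. The first $t$ transitions are then consistent with $N_\alpha$, and hence with $T_t$. Since $s_t\oplus g_l=s_{l+1}\in G$, the states $s_1,\dots,s_l$ lie in $S_{\rm root}$. This proves consistency.

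If $G$ is a conjunction over $W_\Omega$, then $s\oplus g_l\in G$ for all $s$, so the root is admissible exactly outside $G$. In a positive target, a local task can reach its goal from any state by executing its actions in turn with the appropriate outcomes. It therefore has finite value under the uniform policy. By Lemma 1 and induction up the hierarchy, so does every other non-root task. The root makes one call to $T_l$, which is admissible throughout $S_{\rm root}$. □

**Definition 3** *A hierarchy is safe if, for every target and every abstract policy, its tables can be filled with values in $[-\infty,0]$ so that every leaf table gives $r_a(s)$ for all $s$, and (1) holds on every edge $(T,T')$ for all $s\in S_T\cap S_{T'}$.*

The definition does not ask why a variable may be ignored, so it admits funnel abstractions and every other exact choice of scopes. Our hierarchies are also safe in the per-task sense of Mehta et al. (2008), because $X_T$ contains all variables relevant to the actions under $T$.

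**Lemma 2** *Consider a call to Repair, and say that a variable is wrong in $s$ if $g$ assigns it a different value. The following hold in every target and under every policy.*

*(a) If no variable of $W_{\le i}$ is wrong, then $V(J_{j,i},s)=V(U_j,s)$.*

*(b) If no variable of $W_{<j}$ is wrong, then $V(P_j,s)=V(U_j,s)$.*

*(c) If every wrong variable of $W_{\le j}$ lies in $W_1$, then $V(P_j,s)=V(U_1,s)$.*

**Proof:** In each part, the hypothesis makes the goals of the two tasks equivalent at $s$. If both hold, both values are zero. Assume that neither holds.

For (a), the case $i=0$ is the definition. If $i\ge1$, then $P_i$ is inadmissible, so $J_{j,i}$ must call $J_{j,i-1}$. By Lemma 1, the goal of $J_{j,i}$ holds when that call returns. The claim follows by induction on $i$.

For (b), the case $j=1$ is the definition. If $j\ge2$, then $P_{j-1}$ is inadmissible. So $P_j$ calls $Y_j$, which calls $J_{j,j-1}$, and both finish when that call returns. Now apply (a).

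For (c), the case $j=1$ is again the definition. If $j\ge2$, then $W_j\setminus W_{<j}$ is disjoint from $W_1$, so $Y_j$ is inadmissible. Thus $P_j$ calls $P_{j-1}$ and finishes when it returns. The claim follows by induction on $j$. □

**Theorem 2** *For every subgoal graph $\Gamma$, the hierarchy $\mathcal H$ produced by HI-LO is safe. Suppose further that $\Gamma$ is narrow, and let $\mathcal H'$ be any safe hierarchy consistent with $\Omega$, with arbitrary subgoals, admissible sets and scopes. Then the scope of every table of $\mathcal H$ is contained in $R_a$ for some action $a$ of $\Omega$, and in the scope of some table of $\mathcal H'$.*

**Proof:** Fix a target and an abstract policy. Let $U$ be the local task of $(B,e)$. Its policy, goal test and rewards, and the transitions of $R_B$ during its execution, depend only on $R_B$. Hence so do its completions and the function $V(U,\cdot)$.

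Every other edge $(T,T')$ has a composite child. Put $s'=s\oplus e_{T'}$. Lemma 1 gives

$$Q(T,s,T')=V(T',s)+V(T,s').$$

This also holds when $T'$ fails to return with positive probability, since both sides are then $-\infty$. It suffices to show that $V(T,s')$ is determined by the values in $s$ of the variables in the scope.

- For $(J_{j,i},P_i)$, no variable of $W_{\le i}$ is wrong in $s'$. Lemma 2(a) gives $V(T,s')=V(U_j,s')$.
- For $(P_j,P_{j-1})$, Lemma 2(b) gives $V(T,s')=V(U_j,s')$.
- For $(J_{j,i},J_{j,i-1})$, no variable of $W_j\cup W_{<i}$ is wrong in $s'$. Either $T$ and $P_i$ have both terminated, or $T$ must call $P_i$ and then finishes. So $V(T,s')=V(P_i,s')=V(U_i,s')$ by Lemma 2(b).
- For $(N_\alpha,T_u)$, the state $s'$ satisfies $g_u$. Hence $T_u$ is inadmissible and $V(N_\alpha,s')=V(F_\alpha,s')$. Since $g_v=g_u\oplus e$, every variable on which $s'$ disagrees with $g_v$ lies in $W_B$. Lemma 2(c) gives
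$$V(N_\alpha,s')=V(U_\alpha,s')\quad\text{whenever }s'\text{ satisfies }g_u. \tag{2}$$
- On every remaining edge, $s'$ satisfies the parent's goal and $V(T,s')=0$.

In the first four cases the scope $Z$ is the variable set of the local task on the right-hand side, and $s'[Z]$ is determined by $s[Z]$. Hence $\mathcal H$ is safe.

If $\Gamma$ is narrow, every scope of $\mathcal H$ lies within some $R_B$, and hence within $R_a$ for an action $a$ of $\Omega$. By consistency, $a$ is a leaf of $\mathcal H'$. In some target, $r_a$ takes a different value on each assignment to $R_a$. The scope of that leaf must therefore contain $R_a$. □

Safety across targets plays the role that maximal sparseness plays for HI-MAT. The comparison with HI-MAT does not depend on this change. The sets $R_a$ are the variable sets of HI-MAT's own leaves, so every containment that holds for its tasks also holds for our scopes.

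**Corollary 1** *Every safe hierarchy consistent with $\Omega$ has a table with at least $\Delta$ entries, and at least $L$ independent parameters. For a narrow graph, the largest table of HI-LO has exactly $\Delta$ entries. For the basic graph, its tables have $O(lkL)$ entries in total, all of which are determined by at most $(1+\min\{l,\omega\})L$ of them.*

**Proof:** As in Theorem 2, the leaf tables must hold the $L$ rewards of the actions of $\Omega$, and these vary independently over the targets. This gives the lower bounds. The claim for narrow graphs follows from Theorem 2.

In the basic graph, the sets $B_1,\dots,B_c$ of an arc are distinct single actions. Each $R_j$ is assigned as the scope of at most $c+1$ edges created for that arc, and there are $O(c)$ edges with empty scope. An arc thus contributes $O(kL)$ entries.

Every local task has the form $\mathrm{Task}(s_{t+1}[W_a];\{a\})$. An action $a$ therefore has at most $\min\{l,\omega\}$ local tasks, each with one table of $\|R_a\|$ entries. These tables and the leaves determine $V(U,\cdot)$ for every local $U$. By the proof of Theorem 2, every other entry is zero or a copy of such a value. □

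If each action changes one binary variable, for example, the number of independent parameters is within a factor 3 of optimal for every trajectory length. This count ties equal entries together. If we use the freedom to restrict admissible sets, we can also replace the multiplicative $O(l)$ of HI-MAT by an additive term without any tying.

**Proposition 1** *A safe hierarchy consistent with $\Omega$, with at most $3L+3l$ table entries in total, can be built in polynomial time. It has a policy that reaches $G$ from all of $S_{\rm root}$ in every positive target.*

**Proof:** Let $B_1,\dots,B_c$ be the distinct actions of $\Omega$, taken as singletons, and let $g=g_l$. Define $U_j$ as in Algorithm 2, but admit it only where $g[W_{\le j}\setminus W_j]$ holds. Its action preserves this condition. Put $P_1=U_1$ and $P_j=\mathrm{Task}(g[W_{\le j}];P_{j-1},U_j)$. Whenever $P_j$ is admissible, so is one of its children. Its completion after $U_j$ is zero. Its completion after $P_{j-1}$ is $V(U_j,s\oplus g[W_{<j}])$, which depends only on $s[R_j]$.

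For each $t$, let $E_t$ have the single child $a_t$, be admissible only in $s_t$, and terminate everywhere else. The root has admissible set $S_{\rm root}$ and children $P_c,E_1,\dots,E_l$. The tasks $E_t$ give consistency, and calling $P_c$ reaches $G$ in positive targets.

The leaves, the edges out of the $U_j$, and the edges $(P_j,P_{j-1})$ need at most $L$ entries each. The $2l$ edges incident to the $E_t$ concern one state each and so need one entry each. The other $c\le l$ edges have zero completion. □

The lower bound in Corollary 1 uses state-dependent rewards. If all rewards are known to equal $-1$, the leaf tables become trivial. The bound then moves to the completion tables, at the cost of a factor 2.

**Theorem 3** *Let $\mathcal H'$ be regular and consistent with $\Omega$, and suppose only that it is safe for the targets whose rewards all equal $-1$. Then the scope of every edge into a leaf $a$ contains $R_a$, except for at most one binary variable. Hence $\mathcal H'$ has a table with at least $\Delta/2$ entries, and at least $L/2$ entries in total.*

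**Proof:** Let $T$ be a parent of $a$, and identify states that agree on $X_T$. Write $C(s)=C(T,s,a)$. A variable $x\in R_a$ must be in the scope if some target and abstract policy give $C(s)\ne C(s')$ for two states of $S_T$ that differ only in $x$.

Suppose first that the goal of $T$ mentions some $y\in W_a$. Let $s$ violate only the literal on $y$. Unless $x=y$ and $y$ is binary, we can change $x$ to obtain another state $s'\in S_T$. Choose a target in which $a$ achieves the goal from $s$ and leaves $s'$ unchanged. Then $C(s)=0>C(s')$.

Now suppose that the goal mentions no variable of $W_a$. Two states $s,s'\in S_T$ that differ only in $x$ exist unless the goal is a single literal on a binary $x$. Let all tasks below $T$ act uniformly. There are two cases.

*Case $x\in W_a$.* Measure the distance of a state from termination by the fewest child calls that finish $T$ with positive probability. This distance is finite and is the same in all positive targets. Name the two states so that $s$ is no farther than $s'$. Let $T$ choose $a$ in $s'$ and act uniformly elsewhere. This policy has finite values in every positive target, because $s'$ can move to $s$ and a shortest terminating execution from $s$ makes no decision in $s'$.

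Choose a positive target in which $a$, applied in $s'$, stays put with probability $1/2$ and otherwise draws its outcome as in $s$. Then
$$C(s')=\tfrac12\bigl(-1+C(s')\bigr)+\tfrac12C(s),$$
so $C(s')=C(s)-1$.

*Case $x\notin W_a$.* Fix a positive target. Then $T$ faces a finite shortest-path problem with finite optimal values and strictly negative rewards, so every greedy policy is optimal (Puterman, 1994, Section 7.3). Take the greedy policy that breaks ties in favor of $a$. Let $K$ be the set of states in which it chooses another child. For $z\in K$ we have $Q(T,z,a)<V(T,z)$.

Let $h_s(z)$ be the expected number of decisions that $T$ makes in $z$ after executing $a$ in $s$. Perturb the policy to choose $a$ in $z$ with probability $\varepsilon$. Differentiating the linear equations for the policy's value shows that the derivative of $C(s)$ at $\varepsilon=0$ is
$$h_s(z)\bigl(Q(T,z,a)-V(T,z)\bigr).$$
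If $C(s)=C(s')$ for every abstract policy, it follows that $h_s=h_{s'}$ on $K$.

On $K$ we have $h_s=\mu_s(I-\Pi)^{-1}$, where $\mu_s$ is the distribution of the first visit to $K$ and $\Pi$ is the substochastic matrix of transitions between successive visits. Hence $\mu_s=\mu_{s'}$. Before the first visit, only $a$ is executed, and $a$ can neither finish $T$ nor change $x$. So $\mu_s$ and $\mu_{s'}$ are probability distributions with disjoint supports, a contradiction.

By consistency, every action of $\Omega$ has an incoming edge. These edges are distinct, which gives the bounds on the entries. □

## 5. Analytical Evaluation

We examine two further questions. The first is whether the classical funnel conditions would have sufficed for Theorem 2. The second is how well the induced hierarchy performs in a target.

### 5.1. Contribution of the Abstraction

In this subsection, every action occurs in $\Omega$, every variable lies in $W_\Omega$, and $G=\{s_{l+1}\}$. Call a regular hierarchy *funnel-only* if each leaf $a$ has scope $R_a$ and each edge $(T,T')$, with scope $Z$, satisfies one of the two funnel conditions:

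- **Termination.** The child $T'$ is composite and its goal implies that of $T$.
- **Result distribution.** In every positive target, and under every abstract policy for which $T'$ always returns, the distribution of $X_T$ on return from $s\in S_{T'}$ depends only on $s[Z]$.

For an ordering $b_1,\dots,b_m$ of the actions, use the notation of Section 3.2.1 with $B_j=\{b_j\}$, and define

$$\theta=\min_{\text{orderings}}\ \max_j\ \|R_{\le j}\setminus W_{<j}\|.$$

This is a weighted, directed form of vertex separation, which for undirected graphs equals pathwidth (Kinnersley, 1992).

**Theorem 4** *Among funnel-only hierarchies consistent with $\Omega$, the least possible size of the largest table lies between $\max\{\theta,\Delta\}$ and $\theta\Delta$.*

**Proof:** The leaves give the lower bound $\Delta$. For the lower bound $\theta$, note that the goal of a composite task $T$ mentions only variables in $W(T)$. Otherwise some call to $T$ could never return, contrary to regularity.

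Take any path from the root to a leaf $A_0$. Let $(A_1,A_1'),\dots,(A_h,A_h')$ be its edges that fail the termination condition, listed from the bottom up, and let $Z_i$ be their scopes. Then $A_1'=A_0$, and all edges between $A_i'$ and $A_{i-1}$ satisfy the termination condition. We claim that

$$X_{A_i}\setminus W(A_{i-1})\subseteq Z_i. \tag{3}$$

Let $x$ belong to the left-hand side. If $i=1$, the leaf is always admissible and preserves $x$, so $x\in Z_1$. If $i\ge2$, the goal of $A_i'$ is implied by that of $A_{i-1}$ and so does not mention $x$. Thus $A_i'$ has two admissible states that differ only in $x$. Wherever $A_i'$ is admissible, so are all tasks on the path down to $A_{i-1}$. Let the policy follow this path and act uniformly from there on. Then $A_i'$ returns as soon as $A_{i-1}$ does, with $x$ unchanged. The result distributions from the two states differ, which proves (3).

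List the action $A_0$ first, then the new actions under $A_1$, then those under $A_2$, and so on, with any remaining actions last. For the first action, $R_{\le j}\setminus W_{<j}$ is the scope of its leaf. For an action that first appears under $A_i$, this set lies in $Z_i$ by (3). For the remaining actions it is empty, because the goal of $A_h$ implies $G$ and so $W(A_h)$ contains every variable. Some table therefore has at least $\theta$ entries.

For the upper bound, take an optimal ordering. For each $t$, run Algorithm 2 with $g=s_{t+1}$, but omit $Y_j$ and put $P_j=J_{j,j-1}$. Make the $l$ resulting tasks $P_m$ the children of the root. An edge into a leaf $b$ gets scope $R_b$, and any other edge $(T,T')$ gets scope $X_T\setminus W(T')$. The goal of each non-root composite task $T'$ fixes all of $W(T')$, so the result distribution condition holds. The scopes at the root are empty. Those at $J_{j,i}$ lie in $R_j\cup(R_{\le i}\setminus W_{<i})$ and give at most $\Delta\theta$ entries.

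The non-root tasks have finite values under the uniform policy, as in Theorem 1. The root finishes whenever it selects its last child. So the hierarchy is regular. The $t$-th copy has a path to the leaf $a_t$, and every goal on that path is the restriction of $s_{t+1}$ to a superset of $W_{a_t}$. This gives consistency. □

**Corollary 2** *The following hold for funnel-only hierarchies consistent with $\Omega$.*

*(a) If the composite tasks form a tree, then the number of edges plus table entries is at least $2^{\sqrt k-1}$.*

*(b) There are problems in which the largest table must have $2^{\gamma k}$ entries, for an absolute constant $\gamma>0$, while the largest table of HI-LO has 16.*

*(c) Unless P = NP, no polynomial-time algorithm finds one whose largest table is within a constant factor of optimal, even for binary variables with $|R_a|\le3$.*

**Proof:** For (a), let $\Sigma$ be the number of edges plus entries. There are at most $\Sigma$ root-to-leaf paths, and each scope has at most $\log_2\Sigma$ variables. Descend always to the child with the fewest paths to leaves. The resulting path has at most $\log_2\Sigma$ tasks with more than one child, and $W(\cdot)$ changes only at such tasks. Counting the leaf and applying (3) gives $k\le(1+\log_2\Sigma)\log_2\Sigma$.

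In (b) and (c), every variable is a bit with its own action, which changes only that bit. The trajectory sets each bit once.

For (b), take 3-regular expanders on $k$ vertices, in which every set of $k/2$ vertices has at least $\gamma k$ outside neighbors (Hoory et al., 2006). Each action reads its own bit and the three neighboring bits. Then $\Delta=16$, and taking $j=k/2$ shows that $\theta\ge2^{\gamma k}$.

For (c), define the *separation* of a vertex ordering of a graph as the maximum, over its prefixes, of the number of later vertices adjacent to the prefix. The least separation is the pathwidth $p$, and an ordering of separation $q$ yields a path decomposition of width at most $q$ (Kinnersley, 1992). Unless P = NP, pathwidth cannot be approximated in polynomial time within an additive constant (Bodlaender et al., 1995).

Take a graph without isolated vertices. Give a vertex $v$ with neighbors $u_1,\dots,u_d$ a chain of bits $y_{v,1},\dots,y_{v,d}$, and write $x_v=y_{v,d}$. The action for $y_{v,i}$ reads that bit, its predecessor in the chain if there is one, and $x_{u_i}$. Thus $\Delta\le8$.

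List the chains along an optimal vertex ordering. When $y_{v,i}$ is listed, the set $R_{\le j}\setminus W_{<j}$ contains at most $y_{v,i}$, $x_v$, and $p$ further bits $x_u$. By Theorem 4, the optimal largest table has at most $2^{p+5}$ entries.

Given a hierarchy within a factor $\kappa$ of optimal, the proof of Theorem 4 yields in polynomial time an action ordering in which every set $R_{\le j}\setminus W_{<j}$ has at most $q=p+5+\log_2\kappa$ bits. Order the vertices by the time at which their chains are completely listed. Consider the time $j$ at which a prefix is completed, and a later vertex $u$ adjacent to that prefix. The last unlisted bit of the chain of $u$ lies in $R_{\le j}$: either it is $x_u$, or it is read by the action of its listed successor. These bits are distinct for distinct $u$ and lie outside $W_{<j}$. So the separation is at most $q$, which approximates pathwidth within an additive constant. □

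Applying the funnel conditions to a tree-shaped hierarchy, such as that of HI-MAT, therefore cannot give polynomial size in this setting. For some problems, no regular task graph gives polynomial size under those conditions.

### 5.2. Transfer of the Hierarchy

**Theorem 5** *Fix a target and a hierarchy produced by HI-LO.*

*(a) One abstract policy maximizes the value of every task in every admissible state. Denote its values by $V^*$.*

*(b) For every path from $0$ to $l$ in $\Gamma$ and every $s\in S_{\rm root}$,*
$$V^*(\mathrm{root},s)\ \ge\sum_{\alpha=(u\to v)\text{ on the path}}V^*(U_\alpha,\,s\oplus g_u).$$

*(c) Suppose that $\Gamma$ is the basic graph and $G=g_l$. Suppose also that each action $a$ always gives every assignment to $W_a$ probability at least $\eta>0$, and that all rewards lie in $[-\rho,-1]$. Then, from every state, the expected cost of the policy in (a) is at most $(\rho/\eta)\max_a|W_a|$ times that of an optimal flat policy, where the maximum is over all actions.*

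**Proof:** For (a), a local task is a finite MDP with negative rewards on its own variables, so it has an optimal stationary policy (Puterman, 1994, Section 7.3). For any other task, Lemma 1 shows that the return states of its children do not depend on their policies. The task therefore faces a deterministic shortest-path problem on its own variables, whose arc rewards are the values of its children. By induction these rewards can all be maximized at once, and an optimal choice of paths then maximizes the value of the task.

For (b), read $V^*(T_0,\cdot)$ as zero. We claim that every arc $\alpha=(u\to v)$ and every state satisfy
$$V^*(T_v,s)\ge V^*(T_u,s)+V^*(U_\alpha,s\oplus g_u).$$
If $g_v$ holds in $s$, the left-hand side is zero and the claim is immediate. Otherwise $T_v$ may call $N_\alpha$. If $u=0$, then $N_\alpha=U_\alpha$. If $u\neq0$, then $N_\alpha$ may call $T_u$ unless $g_u$ already holds, after which (2) applies. Chaining the claim along the path proves (b), since the root has the value of $T_l$.

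For (c), let $s$ disagree with $g_l$ on $d$ variables. The hierarchy may descend directly to $F_\alpha$ for the last arc. Each local call in $F_\alpha$ removes at least one disagreement, creates none, and has expected cost at most $\rho/\eta$. The total is at most $d\rho/\eta$. Any flat policy needs at least $d/\max_a|W_a|$ steps, each of cost at least 1. □

Part (a) shows that recursive and hierarchical optimality coincide without pseudo-rewards. With shortcuts, part (b) shows that the hierarchy does at least as well as the best division of the trajectory into local segments, chosen separately for each target and start state, with each segment solved optimally. In the Taxi example, it delivers all passengers to the demonstrated destinations from any initial placement and under any connected wall layout. The factor in part (c) does not depend on the number of variables.

## 6. Conclusion

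We have shown that one trajectory suffices to build a consistent, safe MAXQ hierarchy whose tables involve no more variables than a single action does. The largest table is exactly optimal among all consistent hierarchies that are safe across targets. When the rewards are known to be constant, it is optimal within a factor 2 among regular hierarchies. The classical funnel conditions alone can fall exponentially short of this bound.

The small tables come from restricting the policy space. HI-LO does not in general contain every policy of HI-MAT, whose root may reorder its subtasks freely; such alternatives must be supplied through the subgoal graph. Our subgoals are ground conjunctions, and the analysis uses undiscounted rewards. Relational subgoals, discounting, the exact minimum of the total table size, and an empirical study of learning speed remain open.

## References

Bodlaender, H., Gilbert, J., Hafsteinsson, H., & Kloks, T. (1995). Approximating Treewidth, Pathwidth, Frontsize, and Shortest Elimination Tree. *Journal of Algorithms*, *18*, 238–255.

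Dietterich, T. (2000a). Hierarchical Reinforcement Learning with the MAXQ Value Function Decomposition. *Journal of Artificial Intelligence Research*, *13*, 227–303.

Dietterich, T. (2000b). State Abstraction in MAXQ Hierarchical Reinforcement Learning. *NIPS 12*. arXiv:cs/9905015.

Fikes, R., Hart, P., & Nilsson, N. (1972). Learning and Executing Generalized Robot Plans. *Artificial Intelligence*, *3*, 251–288.

Ghazanfari, B., Afghah, F., & Taylor, M. (2018). Autonomous Extraction of a Hierarchical Structure of Tasks in Reinforcement Learning, A Sequential Associate Rule Mining Approach. arXiv:1811.08275.

Hengst, B. (2002). Discovering Hierarchy in Reinforcement Learning with HEXQ. *ICML* (pp. 243–250).

Hoory, S., Linial, N., & Wigderson, A. (2006). Expander Graphs and Their Applications. *Bulletin of the American Mathematical Society*, *43*, 439–561.

Jonsson, A., & Barto, A. (2006). Causal Graph Based Decomposition of Factored MDPs. *Journal of Machine Learning Research*, *7*, 2259–2301.

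Kinnersley, N. (1992). The Vertex Separation Number of a Graph Equals Its Path-Width. *Information Processing Letters*, *42*, 345–350.

Konidaris, G., & Barto, A. (2009). Skill Discovery in Continuous Reinforcement Learning Domains using Skill Chaining. *NIPS 22*.

Korf, R. (1985). Macro-Operators: A Weak Method for Learning. *Artificial Intelligence*, *26*, 35–77.

Marthi, B., Russell, S., & Andre, D. (2006). A Compact, Hierarchically Optimal Q-function Decomposition. *UAI*. arXiv:1206.6851.

Mehta, N., Ray, S., Tadepalli, P., & Dietterich, T. (2008). Automatic Discovery and Transfer of MAXQ Hierarchies. *ICML* (pp. 648–655).

Mehta, N., Ray, S., Tadepalli, P., & Dietterich, T. (2011). Automatic Discovery and Transfer of Task Hierarchies in Reinforcement Learning. *AI Magazine*, *32*(1), 35–50.

Puterman, M. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.
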